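# Limits to the estimation of occupation probabilities for coarsened multistate processes with recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupation probabilities of a non-Markov multistate process are identified, with a finite efficiency bound, when censoring depends on the observed history. We ask whether they can then be estimated at any polynomial rate. For Hölder intensities, this is possible exactly when the process cannot traverse a cycle while its outcome is still undecided. If it can, as in the illness-death model with recurrence, the minimax risk is

$$\exp\big[-\{2+o(1)\}\{(s_F+s_G)\log n\,\log\log n\}^{1/2}\big],$$

provided that the smoothness indices $s_F$ and $s_G$ of the transition and censoring intensities are within a factor two of each other. Outside this range the constant changes, and we determine it to within 12%. Every estimator also fails to have a polynomial rate at some fixed law with infinitely differentiable intensities. Uniformly analytic intensities restore root-$n$ efficiency of the one-step estimator.

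## 1. Introduction

Patients relapse and recover, workers lose jobs and find new ones, and firms move up and down a rating scale. Multistate models describe such histories through a graph of possible transitions, and this graph often has cycles. An individual can then make any number of transitions, and the timing of each may affect both the future course of the process and the risk of dropping out.

The probability of occupying a given state at a given time is a basic summary of such a process. Under independent censoring, the Aalen–Johansen estimator remains valid for it without the Markov property (Datta & Satten, 2001; Mao, 2026). Building on Hubbard et al. (2000), Maltzahn et al. (2026) allow censoring to depend on the entire history. They derive the efficient influence function and show that a one-step estimator is asymptotically linear under rate conditions on its nuisance estimators. They emphasize that arbitrary graphs are covered, and their main example is the illness-death model with recurrence. Other efficiency results concern models without recurrence (Munch et al., 2023), impose bounded sectional variation (Rytgaard et al., 2022), or keep the recurrent events out of the censoring mechanism (Baer et al., 2023).

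In this paper, we ask what recurrence costs. We show that no finite degree of smoothness permits a polynomial rate, even with three states, no covariates and intensities bounded away from zero and infinity. We find the minimax rate and construct an estimator that attains it on the logarithmic scale. We also show that the failure occurs at fixed laws, so no choice of nuisance estimators satisfies the rate conditions throughout the model.

The closest results concern a mean with outcomes missing at random. Robins & Ritov (1997) showed that uniformly consistent estimation is impossible without smoothness. With $d$ covariates and total smoothness $s$, Robins et al. (2009) obtained the lower bound $n^{-2s/(2s+d)}$, which Robins et al. (2017) attain below the root-$n$ rate under a condition on the covariate density. There the dimension is fixed, and enough smoothness always restores the root-$n$ rate. Here the dimension is generated by the process, and the density of the histories is itself determined by the unknown intensities.

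We borrow several ideas. Polynomial corrections go back to Birgé & Massart (1995) and Kerkyacharian & Picard (1996), and their truncation across resolutions follows Robins et al. (2017). Moment matching is used as in Lepski et al. (1999); see Aronow & Lopatto (2026) for a recent application. A balance between factorial weights and growing dimension also occurs in regression on a Poisson process (Cadre & Truquet, 2015).

Section 2 describes the model and states the minimax theorem. Section 3 constructs the estimators, Section 4 gives the lower bounds, and Section 5 discusses their scope. Proofs are in the appendices.

## 2. Minimax risk under history-dependent right censoring

### 2.1. Data description, target and assumptions

Let $Z$ be a càdlàg process on $[0,1]$ with values in $\{1,\dots,K\}$ and $Z(0)=1$. Its possible transitions are the edges of a known directed graph without loops. For a fixed set $\mathcal S$ of states, put $H(z)=1\{z\in\mathcal S\}$. The target is the occupation probability
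$$\psi=E[H\{Z(1)\}].$$

A *history of level* $m$ is a vector
$$y=(z_1,\dots,z_m;t_1,\dots,t_m),\qquad 0\le t_1\le\dots\le t_m\le1 .$$
Here $z_1=1,z_2,\dots,z_m$ is a walk ending in a non-absorbing state, $t_1,\dots,t_{m-1}$ are its jump times, and $t_m$ is the present time. These histories form a union $\mathcal Y_m$ of at most $K^m$ simplices, each of volume $1/m!$. Integrals over histories are Lebesgue integrals on these simplices, summed over levels. For $v\le t_m$, let $y_v$ be the history just before time $v$.

For $s>0$, let $\|\varphi\|_{s,m}$ be the Hölder norm on $\mathcal Y_m$. It is the smallest number that bounds, on each simplex, the partial derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constants of those of highest order. The Hölder exponent is $s+1-\lceil s\rceil$ and the distance is $\ell_1$.

Fix $L>1$ and $s_F,s_G>0$. We assume the following.

1. *Coarsening at random.* At history $y$, the process moves to a successor $k$ of its current state with intensity $\alpha_k(y)$, whether or not it has been censored. An uncensored individual is censored with intensity $\lambda(y)$.
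2. *Positivity.* All these intensities take values in $[1/L,L]$.
3. *Smoothness.* For all $m$, $\|\alpha_k\|_{s_F,m}\le L$ and $\|\lambda\|_{s_G,m}\le L$.

Let $\Theta$ be the set of such $\theta=(\alpha,\lambda)$. We observe $n$ independent individuals until censoring, absorption or time 1. The minimax risk is
$$R_n=\inf_{\hat\psi}\sup_{\theta\in\Theta}E_\theta|\hat\psi-\psi(\theta)|.$$

### 2.2. Recurrence and the minimax rate

Call a state *undecided* if the states reachable from it, itself included, meet both $\mathcal S$ and its complement. Call the problem *recurrent* if a directed cycle of undecided states is reachable from state 1.

The illness-death model with recurrence is recurrent for each of its three states. So is the estimation of a survival probability when a single binary covariate can switch on and off, since the covariate can be included in the state.

Write $a=\min(s_F,s_G)$, $b=\max(s_F,s_G)$ and $\ell_n=(\log n\,\log\log n)^{1/2}$, and define
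$$\kappa_-=\min\{2(a+b),\,4a+b\},\qquad \kappa_+=\min_{j=1,2,\dots}(1+1/j)(ja+b).$$

**Theorem 1.** (i) *If the problem is recurrent, then*
$$\exp[-\{(2\kappa_+)^{1/2}+o(1)\}\ell_n]\le R_n\le\exp[-\{(2\kappa_-)^{1/2}+o(1)\}\ell_n].$$
*In particular, if $b\le 2a$, then*
$$R_n=\exp[-\{2(s_F+s_G)^{1/2}+o(1)\}\ell_n].\tag{1}$$

(ii) *If the problem is not recurrent, then $R_n=O(n^{-c})$ for some $c>0$. One can take $c=1/2$ when $a\ge2K$.*

The condition $b\le2a$ is also necessary for (1), because for $b>2a$ the choice $j=2$ gives $\kappa_+<2(a+b)$. In that range the choice $j=4$ gives $\kappa_+\le5\kappa_-/4$. The two constants in (i) therefore never differ by more than a factor $(5/4)^{1/2}<1.12$.

The rate has a simple heuristic explanation. A proportion of roughly $1/m!$ of the population makes $m$ jumps. No two such individuals in the sample have jump times much closer than $h=n^{-2/m}$. Perturbations on a finer scale are then invisible, yet they can move $\psi$ by about $h^{s_F+s_G}/m!$. Maximizing over $m$ gives (1).

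### 2.3. The one-step estimator and its remainder

Define $J\varphi(y)=\int_0^{t_m}\varphi(y_v)\,dv$. The censoring survival function, the density of uncensored histories and the density of histories under observation are
$$G=e^{-J\lambda},\qquad f(y)=e^{-J(\sum_k\alpha_k)(y)}\prod_{i<m}\alpha_{z_{i+1}}(y_{t_i}),\qquad r=fG.$$
Sums over $k$ run over the successors of the current state.

Let $Y$ be the at-risk indicator. Let $N_k$ count observed jumps into $k$, and let $N^C$ count censoring. In time integrals, functions are evaluated at the individual's history just before the time of integration. Thus $\int\varphi Y\,du$, $\int\varphi\,dN_k$ and $\int\varphi\,dN^C$ have means $\int\varphi r$, $\int\varphi r\alpha_k$ and $\int\varphi r\lambda$.

Let $\eta(y)$ be the conditional mean of $H\{Z(1)\}$ given history $y$, with $\eta=H$ after absorption. Let $\Delta_k\eta(y)$ be the change in $\eta$ caused by an immediate jump to $k$. Hats denote evaluation at a second parameter $\hat\theta$. Appendix A verifies the standard identity (cf. Rytgaard et al., 2022)
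$$\psi(\theta)=\psi(\hat\theta)+\int f\zeta,\qquad \zeta=\sum_k(\alpha_k-\hat\alpha_k)\Delta_k\hat\eta.\tag{2}$$

Put $\delta=\lambda-\hat\lambda$ and
$$g_1=r\zeta/\hat G,\qquad g_2=r\delta/\hat r,\qquad g_3=1-r/\hat r.$$
Then (2) becomes
$$\psi(\theta)=\psi(\hat\theta)+\int g_1+\int g_1(e^{J\delta}-1),\qquad \delta=\frac{g_2}{1-g_3}.\tag{3}$$

Each $g_i$ is the mean density of an observable signed measure. That is, $E\mu_i(\varphi)=\int\varphi g_i$, where
$$\mu_1(\varphi)=\sum_k\int\frac{\varphi\,\Delta_k\hat\eta}{\hat G}(dN_k-Y\hat\alpha_k\,du),$$
$$\mu_2(\varphi)=\int\frac{\varphi}{\hat r}(dN^C-Y\hat\lambda\,du),\qquad \mu_3(\varphi)=\int\varphi(y)\,dy-\int\frac{\varphi Y}{\hat r}\,du.$$

The one-step estimator is
$$\hat\psi^\mu=\psi(\hat\theta)+P_n\mu_1(1),$$
where $P_n$ averages over observations not used for $\hat\theta$. Integration by parts of $\hat\eta/\hat G$ along the observed path shows that this is the fully augmented estimator of Maltzahn et al. (2026), with one treatment arm and nuisance parameters computed from $\hat\theta$. At $\hat\theta=\theta$, the variable $\mu_1(1)$ is their efficient influence function. The last term of (3) is the remainder.

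## 3. Estimators of occupation probabilities

Throughout, $B\ge1$ denotes a changing constant. It may depend on the constants of the model and on fixed tuning parameters, but not on $n$, $m$ or $\theta$.

### 3.1. Nuisance parameter estimators

Let $M=\lceil(\log n)^{1/2}\rceil$ and $q=\lceil b\rceil$. For $x>0$ and $m\le M$, divide $[0,1]$ into $\lfloor n^{x/m}\rfloor$ equal intervals. The product grid cuts the simplices of $\mathcal Y_m$ into *cells of resolution $x$*. Let $\Pi_x$ be the orthogonal projection, in Lebesgue $L_2$ over levels up to $M$, onto the functions that are polynomials of total degree at most $2q$ on each cell. We also write $\Pi_x(y,y')$ for its kernel.

Fix $\tau\in(0,1)$ and split the sample into a fixed number of folds of nearly equal size. On the first fold, average the integrals of $\Pi_{1-\tau}(y,\cdot)$ against $Y\,du$, $dN_k$ and $dN^C$. This gives unbiased estimates of the projections of $r$, $r\alpha_k$ and $r\lambda$.

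Fix a countable subset of $\Theta$ that is dense for uniform convergence on each level. Let $\hat\theta$ be its first element whose projections are all uniformly within $2n^{-\tau/3}$ of these estimates. If there is none, set all intensities equal to one.

**Lemma 1.** *Uniformly in $\theta\in\Theta$, with probability $1-O(1/n)$, on every level $m\le M$,*
$$|\hat\alpha_k-\alpha_k|\le B^m\{n^{-\tau/3}+n^{-(1-\tau)s_F/m}\},\qquad |\hat\lambda-\lambda|\le B^m\{n^{-\tau/3}+n^{-(1-\tau)s_G/m}\}.$$

### 3.2. A higher-order correction

Take $1/\tau$ to be an integer and fix an integer $p\ge\kappa_-/a$. We approximate the remainder in (3) by
$$\int g_1\sum_{j=1}^p\frac1{j!}\Big\{\sum_{i=0}^{p-1}J(g_2g_3^i)\Big\}^j,\tag{4}$$
integrated over levels up to $M$. Multiplying out gives a fixed number of multilinear terms $T(g_{i_1},\dots,g_{i_d})$ with $2\le d\le p^2+1$. Each term contains both $g_1$ and $g_2$.

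Let $D_1=\Pi_1$, and let $D_x=\Pi_x-\Pi_{x-\tau}$ for $x=1+\tau,1+2\tau,\dots,p$. For each term, retain those resolutions $(x_1,\dots,x_d)$ that satisfy
$$c(x_1,\dots,x_d):=\sum_l(x_l-1)-\max_l(x_l-1)<1.\tag{5}$$
For a retained choice, estimate $D_{x_l}g_{i_l}(y)$ by the average of $\mu_{i_l}\{D_{x_l}(y,\cdot)\}$ over a fold reserved for the $l$th factor. Insert these $d$ independent estimates into $T$.

The estimator $\hat\psi^\tau$ is the sum of all these quantities and the one-step estimator, computed on one further fold. It is truncated to $[0,1]$.

### 3.3. Properties of the estimators

**Proposition 1.** *For every transition graph,*
$$\sup_{\theta\in\Theta}E_\theta|\hat\psi^\tau-\psi|\le\exp\big(-[\{2(1-\tau)\kappa_-\}^{1/2}+o(1)]\ell_n\big).$$

Letting $\tau\to0$ gives the upper bound in Theorem 1(i). The same calculation without the correction gives $a+b$ in place of $\kappa_-$.

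Root-$n$ inference survives recurrence under a much stronger condition. Let $\Theta_{\rm an}$ consist of the parameters that satisfy Assumptions 1 and 2 and whose partial derivatives of order $i$ are bounded by $L^{i+1}i!$, for every $i$ and on every level.

**Theorem 2.** *For every transition graph there is an estimator $\hat\theta$ such that, at every $\theta\in\Theta_{\rm an}$, the one-step estimator is asymptotically linear with the efficient influence function of the nonparametric model.*

## 4. Lower bounds

The difficulty arises from very small departures from a homogeneous Markov process with exponential censoring.

**Proposition 2.** *Suppose that the problem is recurrent, and fix $\varrho\in(0,1)$. Let $\theta_0$ have continuous intensities in $[1/L,L]$ that equal one on all sufficiently high levels. For large $n$ there are a level $m_n\to\infty$ and a finite set $\Theta_n$ of parameters with the following properties.*

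*Each member of $\Theta_n$ agrees with $\theta_0$ outside level $m_n$. On that level its intensities are infinitely differentiable, with $\|\alpha_k-1\|_{s_F,m_n}\le\varrho^{m_n}$ and $\|\lambda-1\|_{s_G,m_n}\le\varrho^{m_n}$. Moreover,*
$$\inf_{\hat\psi}\max_{\theta\in\Theta_n}\mathrm{pr}_\theta\Big(|\hat\psi-\psi(\theta)|>\exp[-\{(2\kappa_+)^{1/2}+o(1)\}\ell_n]\Big)\ge\tfrac12-o(1).$$

Taking all intensities of $\theta_0$ equal to one gives the lower bound in Theorem 1(i). It also shows that the theorem is unchanged if the intensities on level $m$ must lie within $\varrho^m$ of one. Thus geometric forgetting of earlier jump times does not improve the rate.

Asymptotic linearity is usually asserted at each fixed law, which a minimax bound alone does not contradict. Let $\Theta_\infty$ consist of the parameters with infinitely differentiable intensities $\varphi$, taking values in $[1/2,2]$, such that
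$$\varrho^{-m}\|\varphi-1\|_{s,m}\to0\quad(m\to\infty)$$
for every integer $s\ge1$. The seminorms $\sup_m\varrho^{-m}\|\cdot\|_{s,m}$ make $\Theta_\infty$ a complete metric space.

**Theorem 3.** *Suppose that the problem is recurrent, and let $\hat\psi_n$ be any sequence of estimators. For all $\theta$ in a dense $G_\delta$ subset of $\Theta_\infty$,*
$$\limsup_{n\to\infty}\mathrm{pr}_\theta\{|\hat\psi_n-\psi(\theta)|>n^{-c}\}\ge1/3\qquad\text{for every }c>0.$$

## 5. Discussion

### 5.1. Exposure, covariates and working models

The lower bounds apply to any larger model that contains ours as one arm of a randomized trial. The upper bound extends to a binary exposure and finitely many baseline strata under positivity, by estimating within strata and averaging.

By Theorem 3, the rate conditions of Maltzahn et al. (2026) cannot be verified from positivity and bounded derivatives of all orders alone, whatever nuisance estimators are used. This does not conflict with their simulations. Given the baseline covariates, their transition intensities are constant, and their censoring intensity is log-linear in one jump time. Such a model belongs to $\Theta_{\rm an}$ for a suitable $L$.

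### 5.2. Limitations

The results are asymptotic. When individuals typically make few transitions, the bound in (1) exceeds $n^{-1/2}$ only at enormous sample sizes. The estimator of Section 3.2 uses the constants of the model and is meant to establish the rate, rather than for routine use.

The exact constant for $b>2a$ remains open. We have also not tried to optimize the exponents in Theorem 1(ii).

## Appendix A. Preliminaries

### A.1. Proof of (2)

Conditioning on the next jump shows that $\hat\eta$ is Lipschitz in the present time, with derivative $-\sum_k\hat\alpha_k\Delta_k\hat\eta$. Along an uncensored path, $H\{Z(1)\}-\psi(\hat\theta)$ therefore equals the sum of the jumps of $\hat\eta$ minus $\int\sum_k\hat\alpha_k\Delta_k\hat\eta\,du$. Taking expectations under $\theta$ gives (2).

The number of jumps is stochastically dominated by a Poisson variable of mean $KL$. Since $|\mu_1(1)|$ is at most $B$ times one plus the number of jumps, its second moment is uniformly bounded.

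### A.2. Smoothness of derived functions

Call $\varphi$ *$s$-regular* if $\|\varphi\|_{s,m}\le B^m$ for all $m$.

**Lemma 2.** *Uniformly over $\Theta$, the functions $G^{\pm1}$ are $s_G$-regular, the functions $f^{\pm1}$, $\eta$ and $\Delta_k\eta$ are $s_F$-regular, and the functions $r^{\pm1}$ are $a$-regular.*

*Proof.* Because the distance is $\ell_1$, the Leibniz and chain rules give Hölder bounds whose constants do not depend on the dimension. Composition with an affine map of $\ell_1$ operator norm at most $w\ge1$ multiplies the norm by at most $w^{\lceil s\rceil}$.

With $t_0=0$, write
$$J\varphi(y)=\sum_{i=1}^m(t_i-t_{i-1})\int_0^1\varphi\{z_1,\dots,z_i;t_1,\dots,t_{i-1},t_{i-1}+v(t_i-t_{i-1})\}\,dv .$$
For an intensity $\varphi$ of smoothness $s$, this is bounded by $L$ and has $\|J\varphi\|_{s,m}\le Bm$. The assertions for $G$, $f$ and $r$ follow, since $f$ has $m$ factors, each bounded away from zero.

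Put $\beta(y)=\sum_k\alpha_k(y)\{H(k)-H(z_m)\}$. Summing the expected future changes of $H(Z)$ gives
$$\eta(y)=H(z_m)+\frac1{f(y)}\sum_{i\ge0}\ \sum_{z_{m+1},\dots,z_{m+i}}\int (f\beta)(z_1,\dots,z_{m+i};t_1,\dots,t_{m-1},u_0,\dots,u_i)\,du,\tag{6}$$
where the integral is over $t_m<u_0<\dots<u_i<1$. Substitute $u_l=t_m+(1-t_m)v_l$. The variable $v$ ranges over a fixed simplex of volume $1/(i+1)!$, so the $i$th summand has norm at most $B^{m+i}/(i+1)!$. Summing proves the assertion for $\eta$, and hence for $\Delta_k\eta$. ∎

### A.3. Polynomials on cells

Cells are convex. If the grid has $N$ intervals, their volumes lie between $N^{-m}/m!$ and $N^{-m}$. Since $B^MM!=n^{o(1)}$, a cell $c$ of resolution $x$ has volume $|c|=n^{-x+o(1)}$, uniformly in $m\le M$.

Let $P$ have degree at most $2q$, and let $|P|$ attain its maximum over the closed cell $c$ at $y_0$. By Markov's inequality for polynomials on segments, $|P|$ is at least half its maximum on the copy of $c$ shrunk towards $y_0$ by the factor $1/(16q^2)$. Hence
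$$\sup_cP^2\le B^m|c|^{-1}\int_cP^2 .\tag{7}$$
It follows that $|\Pi_x(y,y')|\le B^m/|c|$ for $y,y'\in c$. Thus $\Pi_x$ has norm at most $B^m$ for the supremum norm on each cell.

Finally, for $s\le b$, an $s$-regular function is within $B^mn^{-sx/m}$ of a Taylor polynomial of degree at most $q$ on each cell.

## Appendix B. Upper bounds

### B.1. Proof of Lemma 1

On each cell of resolution $1-\tau$, take a polynomial basis that is orthonormal for the uniform probability. By (7) its elements are bounded by $B^m$.

An individual makes at most one jump from a given level. Each estimated coefficient is therefore an average of independent variables whose absolute values and variances are at most $n^{1-\tau+o(1)}$. By Bernstein's inequality, its error exceeds $n^{-2\tau/5}$ with probability at most $2\exp(-n^{\tau/5+o(1)})$.

There are at most $n^{1+o(1)}$ coefficients in total, and $n^{o(1)}$ per cell. With probability $1-O(1/n)$, all estimated projections are thus uniformly within $n^{-\tau/3}$ of the truth. On this event an admissible $\hat\theta$ exists, and
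$$|\Pi_{1-\tau}(\hat r-r)|\le3n^{-\tau/3},\qquad|\Pi_{1-\tau}(\hat r\hat\lambda-r\lambda)|\le3n^{-\tau/3}.$$

On a cell $c$, let $P$ and $\hat P$ be Taylor polynomials of $\lambda$ and $\hat\lambda$, and put $Q=\hat P-P$. Then
$$rQ=(\hat r\hat\lambda-r\lambda)-(\hat r-r)\hat P+\hat r(\hat P-\hat\lambda)-r(P-\lambda).$$
Multiply by $Q$ and integrate over $c$. Both $Q$ and $\hat PQ$ have degree at most $2q$, so the first two differences may be replaced by their projections. This gives
$$\int_c rQ^2\le B^m\{n^{-\tau/3}+n^{-(1-\tau)s_G/m}\}\,|c|\sup_c|Q|.$$
By (7) and $r\ge B^{-m}$, the left side is at least $B^{-m}|c|\sup_cQ^2$. This proves the bound for $\lambda$. The argument for $\alpha_k$ is identical. ∎

### B.2. Proof of Theorem 1(ii)

A history of level above $K$ repeats a state. If the problem is not recurrent, that state is not undecided, so $\zeta$ vanishes at such a history. The remainder in (3) therefore involves only levels up to $K$.

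Apply Lemma 1 with $\tau=4/5$. On its event, the remainder is at most $B\{n^{-4/15}+n^{-a/(5K)}\}^2$. The one-step estimator has conditional variance $O(1/n)$, and truncation to $[0,1]$ handles the complementary event. Both assertions follow. ∎

### B.3. Proof of Proposition 1

We condition on the first fold and work on the event of Lemma 1. Its complement contributes $O(1/n)$ to the risk.

**Summing over levels.** Put $m_0=\lceil3b/\tau\rceil$ and $\varepsilon_m=n^{-1/(m+m_0)}$, so that $n^{-\tau/3}\le\varepsilon_m^b$. Write $\varphi\preceq\varepsilon^c$ if $|\varphi|\le B^m\varepsilon_m^c$ on every level $m\le M$. Exponents add under products. The operator $J$ preserves this relation because $\varepsilon_m$ increases with $m$.

For fixed $c>0$, we claim that
$$\sum_{m\le M}\frac{B^m\varepsilon_m^c}{m!}+\sum_{m>M}\frac{B^m}{m!}\le\exp[-\{(2c)^{1/2}+o(1)\}\ell_n].\tag{8}$$
The second sum, and the terms with $m+m_0\le(\log n)^{1/2}/\log\log n$, are at most $\exp\{-c'(\log n)^{1/2}\log\log n\}$ for some $c'>0$. They are therefore negligible. For any other term, minus its logarithm is at least
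$$\{\tfrac12+o(1)\}(m+m_0)\log\log n+\frac{c\log n}{m+m_0}\ge\{(2c)^{1/2}+o(1)\}\ell_n .$$
Since $\log M=o(\ell_n)$, this proves (8).

It now suffices to show that every omitted integrand is $\preceq\varepsilon^{(1-\tau)\kappa_-}$ and that every retained term has polynomially small variance.

**Sizes of the factors.** Put $(s_1,s_2,s_3)=(s_F,s_G,a)$. Lemmas 1 and 2 give $g_i\preceq\varepsilon^{(1-\tau)s_i}$. For $g_3$, use $\log(r/\hat r)\preceq\varepsilon^{(1-\tau)a}$ and $r/\hat r\le B^m$.

More precisely, each $g_i$ is a bounded number of products $\varphi\chi$ added together, where $\varphi$ is $s_i$-regular, $\varphi\preceq\varepsilon^{(1-\tau)s_i}$, and $\chi$ is $a$-regular. On a cell of resolution $x$, let $P$ and $Q$ be the Taylor polynomials of $\varphi$ and $\chi$. From
$$\varphi\chi-PQ=\varphi(\chi-Q)+(\varphi-P)Q$$
and Section A.3, we obtain
$$g_i-\Pi_xg_i\preceq\varepsilon^{\min\{s_ix,\ (1-\tau)s_i+ax\}}.$$
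For $x\ge1$ we have $x-\tau\ge(1-\tau)x$. Consequently,
$$D_xg_i\preceq\varepsilon^{(1-\tau)e_i(x)},\qquad e_i(x)=\min(s_ix,\ s_i+ax)\ge ax.\tag{9}$$
The case $x=1$ follows from the bound on $g_i$ itself. Also $g_i-\Pi_pg_i\preceq\varepsilon^{ap}$.

**Omitted terms.** We have $\delta=g_2\sum_{i<p}g_3^i+\delta g_3^p$ and $|J\delta|\le L$. Hence the integrand of (4) differs from that of the remainder by a function $\preceq\varepsilon^{(1-\tau)ap}$. Replacing each factor $g_i$ by $\Pi_pg_i=\sum_xD_xg_i$ causes an error of the same order. Both errors are small enough because $ap\ge\kappa_-$.

Consider next a choice of resolutions that violates (5). One of $g_1,g_2$ has $s_i=b$. Relabel so that this factor has resolution $x_1$, and put $\Sigma=\sum_lx_l$. By (9), it is enough to prove
$$\min(bx_1,\ b+ax_1)+a(\Sigma-x_1)\ge\kappa_-.\tag{10}$$

With $x^*=\max_lx_l$, violation of (5) means $\Sigma\ge d+x^*$. Since $\Sigma\le dx^*$, we get $x^*\ge d/(d-1)$ and $\Sigma\ge d^2/(d-1)\ge4$. This settles (10) when the minimum is $b+ax_1$.

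For the other case, we have $\Sigma-x_1\ge d\ge2$. We also have $\Sigma+x_1\ge6$, for the following reasons.

- If $d=2$, both resolutions are at least 2.
- If $d=3$, then $3+x^*\le\Sigma\le x_1+2x^*$, so $x_1+x^*\ge3$ and $\Sigma+x_1\ge3+x^*+x_1\ge6$.
- If $d\ge4$, then $\Sigma\ge5$.

Thus $bx_1+a(\Sigma-x_1)$ is at least $2(a+b)$ when $x_1\ge2$. When $1\le x_1\le2$, it is at least $bx_1+a(6-2x_1)$, a linear function with endpoint values $4a+b$ and $2(a+b)$. This proves (10).

**Retained terms.** By independence of the folds, each retained term is estimated without bias. Up to a constant factor, its form is
$$T(\varphi_1,\dots,\varphi_d)=\int\prod_l\varphi_l(y^{(l)})\,d\nu(y^{(1)},\dots,y^{(d)}),$$
where $\nu$ is a positive measure whose marginals have densities at most $e^K$. Indeed, $J1\le1$, and the histories extending any given history have volume at most $\sum_iK^i/(i+1)!\le e^K$.

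On levels up to $M$, each $\mu_i$ has total variation at most $B^M=n^{o(1)}$. The mean of its total variation measure has density at most $B^M$. By Section A.3, the function $U(y)=\mu_i\{D_x(y,\cdot)\}$ therefore satisfies
$$|U(y)|\le n^{x+o(1)},\qquad E|U(y)|\le n^{o(1)},\qquad\int|U(y)|\,dy\le n^{o(1)}.$$
The covariance function $\Gamma_l$ of the $l$th estimated factor then obeys
$$\sup|\Gamma_l|\le n^{x_l-1+o(1)},\qquad\iint|\Gamma_l(y,y')|\,dy\,dy'\le n^{-1+o(1)}.$$

The variance of the estimated term is a sum over nonempty subsets $S$ of the factors. Each summand is a $\nu\otimes\nu$ integral of $\prod_{l\in S}\Gamma_l$ times the means of the remaining factors, and these means are $n^{o(1)}$. Integrate the covariance with the largest resolution in $S$, and bound the others by their suprema. Since all $x_l\ge1$, the summand is at most
$$n^{-1+c(x_1,\dots,x_d)+o(1)}\le n^{-\tau+o(1)}.$$
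The last step uses (5) and the fact that $c(x_1,\dots,x_d)$ is a multiple of $\tau$.

There is a fixed number of terms, and the one-step estimator has variance $O(1/n)$. Combining these bounds with (8) completes the proof. ∎

## Appendix C. Lower bounds

### C.1. Proof of Proposition 2

Let $j$ attain the minimum defining $\kappa_+$, and put
$$m=\lfloor(2\kappa_+\log n/\log\log n)^{1/2}\rfloor,\qquad N=\lceil Ln^{(1+1/j)/m}\rceil,\qquad h=1/(2N).$$
By recurrence there is a walk $w$ from state 1 that makes $m$ jumps and ends in an undecided state $z$. Let $d_z\ge1$ be the number of successors of $z$. We perturb only the histories $(w;t,u)$, where $t=(t_1,\dots,t_m)$ and $u$ is the present time. Thus $m_n=m+1$.

**A two-parameter family.** Let $\eta_z(u)$ be the probability that the Markov chain with unit intensities, started from $z$ at time $u$, is in $\mathcal S$ at time 1. Because $z$ is undecided, $\eta_z(1/2)\in(0,1)$, whereas $\eta_z(1)\in\{0,1\}$. Hence
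$$\gamma(u)=d_z^{-1}e^{-d_z(u-1/2)}\eta_z'(u)$$
has a strict constant sign on some open interval in $(1/2,1)$.

Choose a smooth function $\chi$, compactly supported in that interval, which increases from 0 to 1, stays at 1 on a subinterval, and decreases to 0. Let $\omega$ be a smooth probability density supported where $\chi=1$, with distribution function $\Omega$. These choices depend only on $z$, so their bounds are uniform in $m$.

For small real $\xi$ and $\upsilon$, define
$$A_1(u)=\frac{\xi\chi'(u)}{1+\xi\chi(u)},\qquad A_2(u)=\frac{\upsilon\omega(u)}{1+\xi\chi(u)}.$$
Let $\iota=1$ if $s_F<s_G$, and $\iota=0$ otherwise. At the perturbed histories, set
$$\alpha_k=1+(A_2-\iota A_1)/d_z,\qquad\lambda=1-A_2-(1-\iota)A_1.\tag{11}$$

The total intensity is $d_z+1-A_1$. The probability of no event between times $1/2$ and $u$ is therefore
$$e^{-(d_z+1)(u-1/2)}\{1+\xi\chi(u)\}.$$
This probability, and its product with each intensity in (11), is affine in $(\xi,\upsilon)$.

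**Localization.** Divide $[0,1/2]$ into $N$ equal intervals. Consider the $\binom Nm$ cubes $c$ formed by $m$ distinct intervals in increasing order. For large $n$ we have $N\ge2m$, so their total volume is at least $4^{-m}/m!$.

Fix a smooth $\phi$ with compact support in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. Let $\phi_c(t)$ be the product of $m$ copies of $\phi$, rescaled to $c$. For $t\in c$, use (11) with
$$\xi(t)=\varrho^{2m}h^aU_c\phi_c(t),\qquad\upsilon(t)=\varrho^{2m}h^bV_c\phi_c(t),\qquad|U_c|,|V_c|\le1 .$$
Leave all other intensities as in $\theta_0$.

A partial derivative of order $i\le q$ differentiates at most $q$ factors of $\phi_c$. Such derivatives of $A_1$ and $A_2$ are therefore bounded by $B\varrho^{2m}h^{a-i}$ and $B\varrho^{2m}h^{b-i}$, respectively. Interpolating between consecutive orders gives
$$\|A_1\|_{a,m+1}+\|A_2\|_{b,m+1}\le B\varrho^{2m}.$$
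By the choice of $\iota$, the term $A_1$ enters only an intensity of required smoothness $a$. The stated norm bounds follow for large $n$.

**Two priors.** Independently for each cube, draw $I_c$ from the binomial distribution with parameters $j$ and $1/2$. Under the two priors, indexed by $\pm$, set
$$U_c=I_c/j,\qquad V_c=\pm(-1)^{I_c}.$$
Let $\Theta_n$ be the union of their supports. Since $E\{(-1)^{I_c}I_c^i\}=0$ for $i<j$, the priors have the same moments of $(U_c,V_c)$ up to total degree $j$.

Let $E_c$ be the event that an individual is at risk at time $1/2$, having followed $w$ with jump times in $c$. Its probability does not depend on the perturbation and is at most $(Lh)^m$. On $E_c$, the individual's likelihood is affine in $(U_c,V_c)$ and involves no other cube. Outside $\bigcup_cE_c$, it does not involve the perturbation.

The two mixture densities of the sample therefore coincide whenever each $E_c$ occurs for at most $j$ individuals. Their total variation distance is at most
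$$n^{j+1}\sum_c\mathrm{pr}(E_c)^{j+1}\le n^{j+1}(Lh)^{mj}\le2^{-mj}\to0.\tag{12}$$

**Separation of the targets.** Apply (2) with $\hat\theta=\theta_0$, and write $f_0$ for $f$ at $\theta_0$. At the perturbed histories, $\sum_k\Delta_k\hat\eta=-\eta_z'(u)$. For $u\ge1/2$,
$$f(w;t,u)=f_0(w;t,1/2)\,e^{-d_z(u-1/2)}R(u),\qquad R(u)=\{1+\xi\chi(u)\}^\iota e^{-\upsilon\Omega(u)/(1+\xi)}.$$
Also $\alpha_k-1=-R'/(d_zR)$. Hence
$$\psi(\theta)-\psi(\theta_0)=\sum_c\int_cf_0(w;t,1/2)\,\Psi\{\xi(t),\upsilon(t)\}\,dt,\qquad\Psi(\xi,\upsilon)=\int_{1/2}^1R'\gamma\,du.\tag{13}$$

Differentiation gives
$$\partial_\upsilon\Psi(\xi,0)=\begin{cases}-\dfrac1{1+\xi}\displaystyle\int\omega\gamma,&\iota=0,\\[2ex]-\displaystyle\int\omega\gamma-\dfrac{\xi}{1+\xi}\int\chi'\Omega\gamma,&\iota=1.\end{cases}$$
Both integrals are nonzero. For the second, note that $\Omega=0$ where $\chi$ increases and $\Omega=1$ where it decreases. Thus $\partial_\xi^j\partial_\upsilon\Psi(0,0)\ne0$ in both cases.

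Fix $t\in c$, and put $\xi_0=\varrho^{2m}h^a\phi_c(t)$ and $\upsilon_0=\varrho^{2m}h^b\phi_c(t)$. The two prior means of $\Psi$ differ by
$$2^{-j}\sum_{i=0}^j(-1)^i\binom ji\{\Psi(i\xi_0/j,\upsilon_0)-\Psi(i\xi_0/j,-\upsilon_0)\}=2^{1-j}(-\xi_0/j)^j\,\upsilon_0\,\partial_\xi^j\partial_\upsilon\Psi(\xi^*,\upsilon^*),$$
for some $(\xi^*,\upsilon^*)\in[0,\xi_0]\times[-\upsilon_0,\upsilon_0]$. For large $n$ the last derivative has constant sign and is bounded away from zero.

We have $f_0\ge B^{-m}$ and $\int_c\phi_c^{j+1}\ge2^{-m}h^m$. The prior means of $\psi$ therefore differ by some $\rho_n$ satisfying
$$\rho_n\ge\frac{B^{-m}h^{ja+b}}{m!}\ge\frac{B^{-m}n^{-\kappa_+/m}}{m!}=\exp[-\{(2\kappa_+)^{1/2}+o(1)\}\ell_n].$$
The summands in (13) are independent and bounded by $B^mh^m$, and there are at most $h^{-m}$ of them. Under either prior, the variance of $\psi$ is thus at most $B^mh^m\le B^m/n=o(\rho_n^2)$.

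Given an estimator, choose the prior whose mean is nearer to it. By (12), the two error probabilities of this test sum to at least $1-o(1)$. By Chebyshev's inequality, under one of the priors the estimation error exceeds $\rho_n/4$ with probability at least $1/2-o(1)$. ∎

### C.2. Proof of Theorem 3

For positive integers $i$, let
$$F_i=\{\theta\in\Theta_\infty:\ \mathrm{pr}_\theta(|\hat\psi_n-\psi(\theta)|>n^{-1/i})\le1/3\ \text{ for all }n\ge i\}.$$
Uniform convergence of the intensities implies total variation convergence of both the observed and the uncensored laws. The probability in this definition is therefore lower semicontinuous in $\theta$, and $F_i$ is closed.

Parameters that equal one on all high levels are dense in $\Theta_\infty$. Any nonempty open set thus contains a ball around such a $\theta_0$, in one of the defining seminorms, say that of order $s$. Apply Proposition 2 with $s_F=s_G=s$, $L=2$ and $\varrho/2$ in place of $\varrho$. For large $n$, this ball contains $\Theta_n$, and some member of $\Theta_n$ lies outside $F_i$.

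Hence $F_i$ has empty interior. By Baire's theorem, the complement of $\bigcup_iF_i$ is a dense $G_\delta$ set, and every member of it has the stated property. ∎

## Appendix D. Analytic intensities

We prove Theorem 2. Put $M'=\lceil2\log n/\log\log n\rceil$. Then $\sum_{m>M'}B^m/m!\le n^{-2+o(1)}$.

**A small net.** On level $m\le M'$, use a grid with $N=\lceil3Lm\rceil$ intervals. Each simplex has at most $\binom{N+m}m\le B^m$ cells, each of $\ell_1$ diameter at most $1/(3L)$. With $q'=\lceil\log n\rceil$, the Taylor polynomial of degree $q'-1$ approximates an intensity on a cell to within $L3^{-q'}\le L/n$.

The number of coefficients on a cell is at most
$$\binom{q'+M'}{M'}\le\{e(q'+M')/M'\}^{M'}=n^{o(1)}.$$
In centred coordinates multiplied by $Lm$, these coefficients are bounded by $L$ and the coordinates by one. Round the coefficients to multiples of $n^{-2}$. It follows that $\Theta_{\rm an}$ contains a finite $O(1/n)$-net for the supremum norm on levels up to $M'$, with logarithmic cardinality $n^{o(1)}$.

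**The nuisance estimator.** Using $\lceil n^{3/4}\rceil$ observations, let $\hat\theta$ minimize over this net the average of
$$\sum_k\int(Y\alpha_k'^2\,du-2\alpha_k'\,dN_k)+\int(Y\lambda'^2\,du-2\lambda'\,dN^C),$$
where $\theta'=(\alpha',\lambda')$ is the candidate and the integrals are restricted to levels up to $M'$. The difference between this criterion at $\theta'$ and at $\theta$ is bounded by $BM'$. Its mean is
$$D^2(\theta')=\int r\Big\{\sum_k(\alpha_k'-\alpha_k)^2+(\lambda'-\lambda)^2\Big\},$$
taken over those levels. By the martingale isometry, its variance is at most $BD^2(\theta')$. Bernstein's inequality and a union bound give $D^2(\hat\theta)=O_p(n^{-2/3})$. This remains true when all levels are included.

**Asymptotic linearity.** Since $Y$ is nonincreasing, Jensen's inequality gives $\int r(J\delta)^2\le\int r\delta^2$. By the Cauchy–Schwarz inequality, the remainder in (3) is at most
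$$B\Big(\int r\zeta^2\int r\delta^2\Big)^{1/2}=O_p(n^{-2/3}).$$

Equicontinuity and $r\ge B^{-m}$ imply that $\hat\theta\to\theta$ in probability, uniformly on each level. By (6), the same holds for $\hat\eta$, and it clearly holds for $\hat G$. The domination in Section A.1 then shows that $\mu_1(1)$ converges in $L_2$, in probability, to its value at $\theta$.

Compute the one-step estimator on the remaining $n\{1-o(1)\}$ observations. Conditional on $\hat\theta$, Chebyshev's inequality shows that the empirical process term is $o_p(n^{-1/2})$. This proves the theorem. ∎
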